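# A Memory–Regret Tradeoff for Last Switch Dependent Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Last Switch Dependent (LSD) bandit, the expected reward of an arm depends on how long it has been idle or how long it has been played without interruption. Laforgue et al. (2022) obtain regret $\tilde O(KT^{3/4})$ with $K$ arms and horizon $T$ by storing about $KT^{1/4}$ reward estimates. We study how far regret and memory can be improved together. Every learner that keeps $S$ bits between rounds suffers regret $\Omega(T/S^2)$, even with four arms, monotone reward functions and no noise. For recharging bandits with a fixed number $K\ge4$ of arms, a matching algorithm shows that the minimax regret is $\tilde\Theta(\sqrt T+T/S^2)$. For general LSD bandits with $K\ge 4$ and $S\ge K^2$, the minimax regret at long horizons is $\Theta(K^3T/S^2)$, with absolute constants. The dependence on $S$ is polynomial from three arms on, and exponential for two.

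## 1 INTRODUCTION

A recommender system that accounts for boredom or habit must remember something about each user. Stationary bandits suggest that very little is needed, since a constant number of machine words suffices for nearly optimal regret (Liau et al., 2018). Algorithms for history-dependent rewards store much more. For LSD bandits, the algorithm `ISI-CombUCB1` of Laforgue, Clerici, Cesa-Bianchi and Gilad-Bachrach (2022) plays blocks of length $d$ and maintains a $K\times d$ table. Their choice $d\propto T^{1/4}$ gives regret $\tilde O(KT^{3/4})$, so the memory grows polynomially with the horizon even for a handful of arms.

We show that this growth is unavoidable. With four arms, regret $\tilde O(T^{3/4})$ requires $\tilde\Omega(T^{1/8})$ bits, and regret $\tilde O(\sqrt T)$ requires $\tilde\Omega(T^{1/4})$ bits. Both exponents are attained for recharging bandits. With $\Theta(\log T)$ bits, the minimax regret is $\Theta(T/\log^2T)$. Table 1 summarizes the results.

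| Instances | Regime | Minimax regret with $S$ bits |
|---|---|---|
| Recharging, fixed $K\ge4$ | all $S$ and $T$ | $\tilde\Theta(\sqrt T+T/S^2)$ |
| LSD, $K\ge4$ | $S\ge K^2$, long horizon | $\Theta(K^3T/S^2)$ |
| LSD, $K=3$ | long horizon | $\Omega(T/S^3)$ and $O(T/S^2)$ |
| LSD, $K=2$ | long horizon | $O(T2^{-\Omega(S)})$ |

*Table 1. "Long horizon" means that $T$ is sufficiently large given $S$.*

**Technical contributions.** A large reward table does not by itself force a large memory, because a learner can test cycles one at a time and retain the best. We therefore build instances in which *every* good sequence uses a constant fraction of the unknown entries. Two arms act as clocks that drift apart, and their distance dictates the delay at which another arm must be pulled. The rewards at these delays encode random bits. The learner may read any bit whenever it likes, but it pays each time it needs one that it has forgotten.

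The exponent 2 is explained by two compression phenomena. The value of a cycle of length $d$ depends only on $2K$ integer partitions, which take $O(K\sqrt d)$ bits. For monotone rewards, the whole table of confidence bounds can be kept in $\tilde O(K\sqrt d)$ bits. Our algorithm also discards all sample counts, which it can afford by repeating each block a random, heavy-tailed number of times.

**Related works.** Delay-dependent rewards were studied by Kleinberg and Immorlica (2018), Pike-Burke and Grünewälder (2019), and Cella and Cesa-Bianchi (2020). Simchi-Levi et al. (2021) obtain $\tilde O(K\sqrt T)$ regret against an approximate benchmark, and Foussoul et al. (2023) approximate monotone LSD bandits. None of these works bounds the learner's memory from below.

Bandits with finite memory go back to Cover and Hellman (1970). Known memory–regret lower bounds include those for many arms arriving in a stream (Agarwal et al., 2022) and for many experts (Srinivas et al., 2022). The closest are those of Huang et al. (2026) and Lyu and Huang (2026), whose memory model we use. Their bounds constrain the product of memory and number of batches, whereas our learners are fully adaptive.

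Several of our tools are borrowed. Cutting time into windows and counting the memory states at their boundaries is the method of Borodin and Cook (1982). Scheduling constraints are encoded in rewards by Basu et al. (2019). Block approximation and the removal of first pulls are due to Laforgue et al. (2022). Our random epoch lengths are inspired by the restart strategies of Luby et al. (1993).

## 2 LSD BANDITS WITH BOUNDED MEMORY

Each of $K\ge2$ arms has a state $\tau_a\in\mathbb Z\setminus\{0\}$, equal to $1$ in the first round. Pulling $a$ changes its state to $\min\{\tau_a,0\}-1$, and pulling another arm changes it to $\max\{\tau_a,0\}+1$. An instance consists of functions $\mu_a$ with values in $[0,1]$, nondecreasing on $\mathbb Z^-$. Pulling $a_t$ yields $X_t\in[0,1]$, whose mean given the past is $r_t=\mu_{a_t}(\tau_{a_t}(t))$. The regret is
$$R_T=\mathrm{OPT}-\mathbb E\sum_{t=1}^Tr_t,$$
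where $\mathrm{OPT}$ is the maximum of $\sum_t r_t$ over all sequences of $T$ pulls.

The *gap* of a pull is the time since the previous pull of the same arm, with a fictitious pull of every arm at time $-1$. If $\mu_a$ is constant on $\mathbb Z^-$, the mean reward is a function $f_a(\gamma)$ of the gap. An instance is *recharging* if every $\mu_a$ is constant on $\mathbb Z^-$ and nondecreasing on $\mathbb Z^+$.

**Definition 1 ($S$-bit learner).** The learner has a random seed $\omega$ and a state $m_t\in\{0,1\}^S$, with $m_1$ fixed. It plays $a_t=\pi_t(m_t,\omega)$ and sets $m_{t+1}=\sigma_t(m_t,X_t,\omega)$. The maps $\pi_t,\sigma_t$ are arbitrary measurable functions and may depend on $K$ and $T$.

The clock, randomness and computation within a round are thus free. Let $\mathcal R_{\rm LSD}(K,T,S)$ and $\mathcal R_{\rm rec}(K,T,S)$ be the minimax regrets of $S$-bit learners over LSD and recharging instances. Throughout, $S\ge1$, $T\ge3$, and $c,C$ denote positive absolute constants that may change between occurrences.

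**Theorem 1.** *For $K\ge4$,*
$$c\Big(\sqrt T+\frac T{S^2}\Big)\le\mathcal R_{\rm rec}(K,T,S)\le C\Big(K\sqrt T+\frac{K^3T}{S^2}\Big)\log^2T .$$

**Theorem 2.** *For all $K\ge2$,*
$$\mathcal R_{\rm LSD}(K,T,S)\le C\,\frac{K^3T}{S^2}+2^S .$$
*If $K\ge4$, $S\ge K^2$ and $T\ge C(S/K)^2$, then $\mathcal R_{\rm LSD}(K,T,S)\ge cK^3T/S^2$.*

Laforgue et al. observe that stationary deterministic policies become cyclic with two arms but need not with three. The memory requirement changes at the same point.

**Proposition 1.** *We have $\mathcal R_{\rm LSD}(2,T,S)\le CT2^{-cS}+2^S$ and $\mathcal R_{\rm LSD}(3,T,S)\ge cT/S^3$.*

The memory-dependent lower bounds are proved with noiseless rewards $X_t=r_t$. They also hold for Bernoulli rewards, which a learner can simulate from $r_t$ and its seed.

### 2.1 Hardness Results

We first introduce the tools shared by all our lower bounds, and then prove the lower bound of Theorem 1. The other constructions are in Appendix A.

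Choose $K'$ *active* arms, each with a set $D_a\subseteq\{1,\dots,L\}$. All other arms pay $0$. A pull is *legal* if its arm is active and its gap is in $D_a$. Let $\lfloor\gamma\rfloor_a$ be the largest element of $D_a\cup\{0\}$ that is at most $\gamma$. In the *soft instance*, active arms have
$$f_a(\gamma)=\frac12+\frac{\lfloor\gamma\rfloor_a}{4L}.$$
This instance is recharging. The *hard instance* pays the same for legal pulls and $0$ for illegal ones. A *solution* is a bi-infinite periodic sequence of legal pulls containing every active arm.

A pull of $a$ at time $t$ with nonzero reward, whose predecessor is at time $s$, *covers* rounds $s+1,\dots,s+\lfloor t-s\rfloor_a$ for $a$. The *defect* of round $t$ is
$$z_t=\frac12\,\mathbb I\{r_t=0\}+\frac1{4L}\,\#\{a\text{ active}: t\text{ is not covered for }a\}.$$
The total reward is $(\frac12+\frac{K'}{4L})T-\sum_tz_t$, plus a term in $[0,K']$ that accounts for round $0$. Following a solution gives $\sum_tz_t\le K'$, since each arm has at most one illegal pull and at most $2L$ uncovered rounds. Hence, whenever a solution exists,
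$$R_T\ge\mathbb E\sum_{t=1}^Tz_t-2K'.\tag{1}$$

A *segment* consists of $20L$ consecutive rounds. It is *clean* if all its pulls are legal and every active arm is pulled in its last $2L$ rounds. In the first $18L$ rounds of a clean segment, every interval of $\max D_a$ rounds then contains a pull of $a$. Structural arguments always take place within these $18L$ rounds, at distance at least $2L$ from their ends.

A segment that is not clean has total defect at least $1/(4L)$ in a soft instance and at least $1/4$ in a hard one. Indeed, an illegal pull pays zero or leaves its own round uncovered, and an arm missing from the last $2L$ rounds leaves at least $L$ of them uncovered.

A *window* is a fixed interval of rounds. Its *transcript* is the list of its actions and rewards.

**Lemma 1.** *Let an $S$-bit learner play a noiseless instance indexed by a uniformly random bit string $b$, and fix a window. Suppose that on an event $E$:*

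1. *there is a "record", taken from a fixed set of size $Z$, such that each reward in the window is a fixed function of the record and the actions played so far in the window;*
2. *all strings $b$ compatible with the transcript agree on at least $\nu$ coordinates.*

*Then $\mathbb P(E)\le2^{S-\nu}Z$.*

*Proof.* Fix $\omega$. By induction over rounds, the record and the memory state at the start of the window determine the transcript. So at most $2^SZ$ transcripts occur on $E$. Each is compatible with at most a fraction $2^{-\nu}$ of the strings. ∎

**Lemma 2.** *If $\phi_{j+1}\ge\phi_j+1-e_j$ with $e_j\ge0$, then $\phi_1,\dots,\phi_J$ take at least $J-\sum_je_j$ distinct values.*

*Proof.* The quantity $\max_{i\le j}\phi_i-\phi_j$ starts at $0$ and is nonnegative. It does not increase at a step reaching a new strict maximum. At any other step it increases by at most $e_j-1$. There are therefore at most $\sum_je_j$ steps of the second kind. ∎

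**Example 1.** Let $n$ be a multiple of $60$, and put $N=4n$, $H=10N$, $L=3H$. For $b\in\{0,1\}^n$, let $x_k=H+4k+b_k$, $0\le k<n$. Consider the soft instance with four active arms and
$$
\begin{aligned}
D_{\mathsf M}&=\{2H\},& D_{\mathsf A}&=\{2H+s,\ 2H+s-N: s=3,4,5\},\\
D_{\mathsf B}&=\{1\}\cup\{H-N,\dots,H+N\},& D_{\mathsf C}&=\{1,x_0,\dots,x_{n-1}\}.
\end{aligned}
$$
Cycling through the words $\mathsf M\,\mathsf B^{x_k-3}\mathsf A\,\mathsf C^{2H-x_k+1}$ for $k=0,\dots,n-1$ gives a solution. Each word has length $2H$, and the long gaps of $\mathsf A,\mathsf B,\mathsf C$ are $2H+x_{k+1}-x_k$, $2H-x_k+4$ and $x_k$, with indices modulo $n$.

**Lemma 3.** *In Example 1, every clean segment contains a pull of $\mathsf A$ at a time $\alpha$, a pull of $\mathsf M$ at a time $\beta$, and two successive pulls of $\mathsf C$ at distance $|\alpha-\beta|+2$.*

*Proof.* Call pulls of $\mathsf M$ and $\mathsf A$ *markers*. At most two markers are adjacent. Since gaps $2$ and $3$ are illegal for $\mathsf B$ and $\mathsf C$, the sequence consists of alternating runs of $\mathsf B$ and $\mathsf C$, separated by *junctions* of zero, one or two markers.

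A run together with its two junctions is an idle period of the other arm, so its length lies in $[H-N-1,H+N-1]$. Markers in equal or adjacent junctions are thus less than $H+N<2H-N$ apart. Markers at least three junctions apart are at distance at least $3(H-N-5)>2H+5$. Hence each of $\mathsf M$ and $\mathsf A$ occurs at exactly every second junction.

If they occurred at the same junctions, their gaps would differ by $0$ or $\pm2$, which $D_{\mathsf M}$ and $D_{\mathsf A}$ exclude. So they alternate, one per junction. Any run of $\mathsf B$ with its two markers proves the claim. ∎

*Proof of the lower bound in Theorem 1.* Draw $b$ uniformly in Example 1. Consider a window of $n/60$ segments, that is, $Hn$ rounds. Let $\eta=10^{-4}$, and let $E$ be the event that the window's total defect is at most $\eta n/(4L)$. We verify the conditions of Lemma 1.

Call a pull *internal* if its arm was pulled earlier in the window, and call $\gamma-\lfloor\gamma\rfloor_a$ its *slack*. The slacks of internal pulls of active arms count distinct uncovered arm–round pairs in the window. On $E$ they sum to at most $\eta n$.

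*The record.* Record the reward of the first pull of each active arm, and the slacks of the internal pulls of $\mathsf C$ with gap at least $H$. There are at most $n$ such pulls. Every other reward is determined by the window's actions. Thus
$$Z\le(L+1)^4\binom{n+\lfloor\eta n\rfloor}{n}\le(L+1)^4\big(e(1+1/\eta)\big)^{\eta n}\le(L+1)^4\,2^{n/400}.$$

*The revealed bits.* On $E$ there are $J\ge n/60-\eta n$ clean segments. Let $(\alpha_j,\beta_j)$ be the times given by Lemma 3, in chronological order.

To each internal pull of $\mathsf A$, assign its slack plus the residue of $\lfloor\gamma\rfloor_{\mathsf A}$ modulo $N$, which is $0$, $3$, $4$ or $5$. This is a positive integer congruent to the gap. Let $u_j$ be the sum of these integers up to time $\alpha_j$. Then $u_j$ is strictly increasing, and
$$u_j\le \frac{5Hn}{2H-N}+\eta n\le3n.$$
Let $u'_j$ be the total slack of the internal pulls of $\mathsf M$ up to time $\beta_j$. It is nondecreasing and at most $\eta n$.

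Since $N$ divides $2H$, the number $\phi_j=u_j-u'_j$ is congruent modulo $N$ to $\alpha_j-\beta_j$ plus a constant. All $\phi_j$ lie in $[-\eta n,3n]$, an interval shorter than $N$. By Lemma 2, $\alpha_j-\beta_j$ takes at least $J-\eta n$ values. Lemma 3 then gives at least $(J-\eta n)/2\ge n/200$ distinct legal long gaps of $\mathsf C$. Their rewards show that they are legal, and each determines a different coordinate of $b$.

*Conclusion.* Lemma 1 gives $\mathbb P(E)\le2^{S-n/400}(L+1)^4$. This is at most $1/2$ when $n$ is a sufficiently large constant multiple of $S$. Each window then has expected defect at least $\eta n/(8L)=\eta/960$. Summing over disjoint windows and using (1), some $b$ satisfies
$$R_T\ge\frac{\eta}{960}\Big\lfloor\frac T{40n^2}\Big\rfloor-8\ge\frac{cT}{S^2}-9.$$
Stationary Bernoulli bandits are recharging, and they force regret at least $\frac1{20}\min\{\sqrt{KT},T\}$ (Auer et al., 2002, Theorem 5.1 and its proof). This supplies the term $\sqrt T$ and absorbs the additive constant. ∎

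## 3 PROPOSED APPROACH

We now prove the upper bounds. Our learners replace each $X_t$ by a Bernoulli draw with mean $X_t$, so all stored sums are integers. Like `ISI-CombUCB1`, they are not computationally efficient.

**Approximation.** A *block* is a finite sequence of pulls. Let $w$ be a block containing at least two different arms. When $w$ is repeated, all repetitions after the first have the same expected reward $v(w)$. Write $\bar v(w)=v(w)/|w|$.

**Proposition 2.** *For $d\ge2$ there is a list $\mathcal W$ of at most $2^{10K\sqrt d}$ nonconstant blocks of length at most $d$, depending only on $K$ and $d$, such that every LSD instance satisfies*
$$\mathrm{OPT}\le T\max_{w\in\mathcal W}\bar v(w)+\frac{(K+2)T}d+d .$$
*For $K=2$, a list of at most $d^2$ blocks suffices.*

*Proof.* We use Lemma 2 of Laforgue et al. (2022). It states that for every block $B$ of length $d$ there is a block $B'$ of length $d$ whose reward from any initial state is at least the reward of $B$ from any initial state, minus $K+2$. The block $B'$ they construct starts with two different arms. Cutting an optimal sequence into blocks proves the inequality for the list of all nonconstant blocks of length $d$.

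Read such a block cyclically. Its *profile* lists, for each arm that appears, the multiset $I_a$ of lengths of its idle periods and the multiset $P_a$ of lengths of its runs. The profile determines the value:
$$v(w)=\sum_a\Big(\sum_{\ell\in I_a}\mu_a(\ell)+\sum_{\ell\in P_a}\sum_{j=1}^{\ell-1}\mu_a(-j)\Big).$$
Each multiset is a partition of an integer $j\le d$, and $j$ has at most $e^{\pi\sqrt{2j/3}}$ partitions (Erdős, 1942). There are therefore at most $\big((d+1)e^{\pi\sqrt{2d/3}}\big)^{2K}\le2^{10K\sqrt d}$ profiles. Keep one block per profile.

With two arms, the idle periods of one arm are the runs of the other. Pairing consecutive runs shows that $\bar v(w)$ is a weighted average of values $\bar v(1^i2^j)$ with $i,j\ge1$ and $i+j\le d$. These blocks suffice. ∎

*Proof of the upper bounds in Theorem 2 and Proposition 1.* Let $M=|\mathcal W|$. Play each $w\in\mathcal W$ cyclically for $m=\lceil d^2\log(2Md)\rceil$ rounds, storing only the current score and the best score so far with its index. Then repeat the winner. This takes $O(\log(Md))$ bits.

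From any initial state, the expected score of $w$ is within $2d\le2m/d$ of $m\bar v(w)$. By Hoeffding's inequality, with probability at least $1-1/d$ all scores are within $m/d$ of their expectations. The winner's $\bar v$ is then within $6/d$ of the best. Proposition 2 gives
$$R_T\le CKT/d+CMd^2\log(Md).$$
In general, choose $d=\lfloor(S/(C_0K))^2\rfloor$ for a large constant $C_0$. For two arms, choose $d=\lfloor2^{S/C_0}\rfloor$ and the short list. In both cases the memory is at most $S$ and the second term is at most $2^S$. If the choice gives $d<2$, the bound follows from $R_T\le T$. ∎

**Estimation.** For recharging instances we can avoid the enumeration. Let $d$ be a power of two with $2\le d\le T$. An *entry* is a pair $e=(a,\gamma)$ with $1\le\gamma<d$, and $f_e=f_a(\gamma)$. The entries of one arm with $2^j\le\gamma<2^{j+1}$ form a *class*, and have *resolution* $\epsilon_e=2^j/d$. On each class, $f$ is nondecreasing.

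For a block $w$ of length $d$, let $N_e(w)$ count its pulls of $a$ with gap $\gamma$, excluding the first pull of $a$ in $w$. The gaps of one arm sum to at most $d$, so
$$\sum_eN_e\epsilon_e\le K,\qquad N_e\le1/\epsilon_e,\qquad\#\{e:N_e>0\}\le K\sqrt{2d}.\tag{2}$$
Following Laforgue et al., put $\tilde r(w)=\sum_eN_e(w)f_e$. From any state, the expected reward of $w$ lies in $[\tilde r(w),\tilde r(w)+K]$.

> **Algorithm 1: `Stair-UCB`**
>
> Set $\Lambda=2\log T$, $\rho_{\max}=\lceil4\Lambda d^2\rceil$, and $U_e=1$ for all $e$. In each epoch:
>
> 1. Let $w$ be the lexicographically first block of length $d$ maximizing $\sum_eN_e(w)U_e$.
> 2. Draw $\rho\in\{1,\dots,\rho_{\max}\}$ independently, with $\mathbb P(\rho\ge j)=1/j$.
> 3. Play $w$ a total of $\rho$ times. For each $e$ with $N_e>0$, let $\hat f_e$ be the mean of its $\rho N_e$ samples.
> 4. For each such $e=(a,\gamma)$, round $\hat f_e+\sqrt{\Lambda/(\rho N_e)}$ up to a multiple $u_e$ of $\epsilon_e$. Set $U_{e'}\leftarrow\min\{U_{e'},u_e\}$ for all $e'=(a,\gamma')$ in the class of $e$ with $\gamma'\le\gamma$.
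> 5. Discard the samples.

**Proposition 3.** *`Stair-UCB` uses $O(K\sqrt d\log T)$ bits. On recharging instances, $R_T\le5KT/d+CKd\log^4T$.*

*Proof.* On class $j$, the table $U$ is always nondecreasing, with values in $[0,1]$ that are multiples of $2^j/d$. It has at most $\min\{2^j,d/2^j+1\}$ constant pieces there, hence $O(K\sqrt d)$ pieces in total. By (2), an epoch needs $O(K\sqrt d)$ counters. Each piece or counter takes $O(\log T)$ bits. The block $w$ is a function of $U$ and need not be stored.

For the analysis, let the last epoch run to completion. An estimate is *accurate* if $|\hat f_e-f_e|\le\sqrt{\Lambda/(\rho N_e)}$. The epochs that start within the first $\lfloor T/d\rfloor$ blocks make at most $T$ estimates. By Hoeffding's inequality, all are accurate with probability at least $1-2T^{-3}$. Call such an epoch *sound* if all estimates of earlier epochs are accurate.

At the start of a sound epoch, monotonicity gives $\xi_e:=U_e-f_e\ge0$ for all $e$. Call $e$ *loose* if $N_e(w)>0$ and $\xi_e\ge4\epsilon_e$. By the choice of $w$ and (2),
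$$\max_{w'}\tilde r(w')-\tilde r(w)\le\sum_eN_e\xi_e\le4K+\sum_{e\text{ loose}}N_e\xi_e .$$
Since $\mathrm{OPT}\le\lfloor T/d\rfloor(\max\tilde r+K)+d$, we obtain
$$R_T\le\frac{5KT}d+d+1+\mathbb E\sum_{\text{sound epochs}}\ \sum_{e\text{ loose}}\rho N_e\xi_e.\tag{3}$$

For a loose entry, put $\rho_e=\lceil64\Lambda/(N_e\xi_e^2)\rceil$. Then $\rho_e\le\rho_{\max}$, and by (2),
$$\rho_eN_e\xi_e\le N_e\xi_e+64\Lambda/\xi_e\le17\Lambda/\epsilon_e.$$
As $\mathbb P(\rho\ge\rho_e\mid\text{past})=1/\rho_e$, it follows that
$$\mathbb E[\rho N_e\xi_e\mid\text{past}]\le\frac{17\Lambda\,\mathbb E[\rho]}{\epsilon_e}\;\mathbb P(\rho\ge\rho_e\mid\text{past}).\tag{4}$$

If $\rho\ge\rho_e$ and the estimate is accurate, the new value of $\xi_e$ is at most $2\sqrt{\Lambda/(\rho N_e)}+\epsilon_e\le\xi_e/2$. Moreover, $\xi_e$ never increases, and a loose entry has $4/d\le\xi_e\le1$. So at most $\log_2d$ sound epochs have $e$ loose and $\rho\ge\rho_e$.

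Finally, $\mathbb E[\rho]\le1+\log\rho_{\max}=O(\log T)$ and $\sum_e1/\epsilon_e=Kd\log_2d$. Summing (4) bounds the expectation in (3) by $CKd\log^4T$. ∎

The upper bound of Theorem 1 follows by taking for $d$ the largest power of two not exceeding
$$\min\Big\{\frac{\sqrt T}{\log^2T},\ \Big(\frac S{C_0K\log T}\Big)^2\Big\}$$
with $C_0$ large. If this minimum is below $2$, the bound follows from $R_T\le T$.

We leave open the exact exponent for three arms, the dependence on $K$ in Theorem 1, and the tradeoff for non-monotone rewards when $T$ is polynomial in $S$. For the last question, the next result shows that improving our exponent at all polynomial horizons would separate two complexity classes.

**Proposition 4.** *If $\mathsf{LOGSPACE}=\mathsf{NP}$, the term $2^S$ in Theorem 2 can be replaced by a polynomial in $S$.*

## A TECHNICAL PROOFS

### A.1 Proof of the Lower Bound in Theorem 2

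For $K\le12$, Theorem 1 suffices. Otherwise let $q=\lfloor(K-1)/12\rfloor$. We use order $q$ clocks, so that stopping their drift costs order $q$, and order $q$ tables of hidden bits.

**The instance.** Let $n=40\lceil C_0S/q\rceil$ for a large constant $C_0$. Since $S\ge K^2$, we have $n\ge160q$. Put
$$h=9q,\qquad N=3n,\qquad Q=100N,\qquad V=120N,\qquad L=2Q+2V=440N.$$
Consider the hard instance with the following $12q+1$ active arms:

- one *filler*, with legal gaps $1$ and $h+1$;
- $2q$ *clocks of type* $\mathsf M$, with legal gap $L-3$;
- $2q$ *clocks of type* $\mathsf A$, with legal gaps $L$ and $L-N$;
- $8q$ *readers*, in pairs indexed by $p\in\{\pm1,\dots,\pm2q\}$.

For $p>0$, let $\delta_p=h+2-4p$ and $\delta_{-p}=-\delta_p$. Draw independent uniform bits $b_{p,k}$ for all pairs $p$ and $0\le k<n$. The legal gaps of both readers of pair $p$ are the *fixed* gap $Q+\delta_p$, the *lower* gaps $V-3-3k-\delta_p$, and the *upper* gaps $V+3k\pm b_{p,k}-\delta_p$.

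A solution is obtained by playing the filler except in *holes* of $h$ consecutive rounds, whose slots are numbered $1,\dots,h$. The distances between the starts of successive holes are
$$Q,\quad V+3k,\quad Q,\quad V-3-3k\qquad(k=0,\dots,n-1,\text{ cyclically}).$$
In odd holes, pair $p>0$ occupies slots $2p-1,2p$ and pair $-p$ occupies slots $h+1-2p,h+2-2p$. In even holes these two pairs exchange places. The two readers of any pair $p$ swap their order across the distance $V+3k$ if $b_{p,k}=1$, and keep their order otherwise. In each group of four holes, the middle $q$ slots hold the $\mathsf M$ clocks in the first two holes and the $\mathsf A$ clocks in the last two, in a fixed order. All gaps are legal.

**Clean segments.** In a clean segment, every maximal filler-free interval is a hole of $h$ distinct arms. We show in four steps that the holes have the structure above.

*Step 1: every reader is in every hole.* A hole contains at least $5q$ of the $8q$ readers, so any two holes share one. Reader gaps lie in $[99N,122N]$ and $h\le N$, so successive holes start at least $98N$ apart. A reader therefore cannot skip a hole. Each hole thus contains all readers and $q$ clocks.

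*Step 2: fixed gaps determine positions.* Across a transition between successive holes, reader gaps differ by less than $2N$. So either all are fixed, or none is. In the second case we call the transition *variable*, and its distance lies in $[117N,123N]$.

In a fixed transition, the gaps of pairs $1$ and $-1$ differ by $2(h-2)$. Two arms that move by the same number of slots move by at most $h-2$. Hence the distance is exactly $Q$, and each pair $p$ moves by $\delta_p$ slots. For $p>0$, the readers of pairs $1,\dots,p$ move by $2p(h-2p)$ slots in total. This is possible only if they go from the first $2p$ slots to the last $2p$. Negative indices are symmetric. The pairs therefore sit as in an odd hole before the transition and as in an even hole after it. In particular, two fixed transitions cannot be consecutive.

*Step 3: transitions alternate.* Clock gaps lie in $[439N,440N]$. Three transitions give a gap of at most $370N$, and five give at least $499N$. So each clock returns after exactly four transitions, and any four successive distances sum to a number in $[438N,441N]$. Exactly two of the four must then be variable. By Step 2, fixed and variable transitions alternate. The clocks consequently fill the middle $q$ slots of every hole.

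*Step 4: clock types do not mix.* From hole $j$ to hole $j+4$, each clock moves by fewer than $q$ slots, and the moves sum to zero. As $N>2q+3$, the gap $L-N$ cannot occur together with a different clock gap. If both types were present, all $\mathsf M$ clocks would thus move strictly left and all $\mathsf A$ clocks strictly right. The last middle slot of hole $j+4$ would hold an $\mathsf A$ clock, which could not move right again in hole $j+8$.

So the clocks of a hole have one type and one common gap, equal to the distance from hole $j$ to hole $j+4$. This distance, and hence the type, is the same for two holes joined by a fixed transition. Since four successive holes contain all the clocks, two $\mathsf M$ holes are followed by two $\mathsf A$ holes.

A clean segment therefore contains a variable transition from an $\mathsf M$ hole starting at $\beta$ to an $\mathsf A$ hole starting at $\alpha$. Write $\alpha-\beta=V+y$. The gap $L-3$ of the $\mathsf M$ clocks forces the next variable distance to be $V-3-y$. Let $y^+=\max\{y,-3-y\}\ge-1$. Across the distance $V+y^+$, a reader of pair $p$ has a gap within $1$ of $V+y^+-\delta_p$. This must be an upper gap. Thus, for every $p$, the segment reveals a bit $b_{p,k}$ with
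$$|3k-y^+|\le2.\tag{5}$$

**Drift.** Consider a window of $n/40$ segments, that is, $W=nL/2$ rounds. Let $E$ be the event that its defect is less than $q/4$. On $E$ there are fewer than $q/2$ illegal pulls and $J\ge n/40-q$ clean segments. Choose $\alpha_j,\beta_j,y_j$ as above in the $j$th clean segment, and let $e_j$ count the illegal pulls between it and the next clean segment.

A clock whose pulls are legal preserves the residue of its pull times, modulo $N$ for type $\mathsf A$ and modulo $L-3$ for type $\mathsf M$.

In the two chosen $\mathsf A$ holes of segment $j$, the clocks occupy one interval of $q$ residues modulo $N$, because $N$ divides $Q$. At least $q-e_j>0$ of these residues remain occupied in the next clean segment. Hence $\alpha_{j+1}-\alpha_j\equiv s_j\pmod N$ for some $|s_j|\le e_j$.

The $\mathsf M$ clocks occupy two intervals of $q$ residues modulo $L-3$, at offset $Q$. The residues $0,Q,-Q$ are pairwise more than $2q$ apart. A translate of this set therefore retains more than $q$ of its points only if the shift is congruent to some $s$ with $|s|<q$, and it then retains $2(q-|s|)$ points. Since at least $2q-e_j$ points are retained,
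$$\beta_{j+1}-\beta_j=l_j(L-3)+s'_j\qquad\text{with } |s'_j|\le e_j,\quad l_j\ge1 .$$
Also $\sum_jl_j\le(W+q)/(L-3)\le2n/3$.

Define $\phi_1=0$ and $\phi_{j+1}=\phi_j+3l_j+s_j-s'_j$. Then $\phi_j\equiv y_j-y_1\pmod N$, and all $\phi_j$ lie in $[-q,2n+q]$, an interval shorter than $N$. Moreover $\phi_{j+1}\ge\phi_j+1-2e_j$. By Lemma 2, the $y_j$ take at least $J-q\ge n/80$ values. Each $k$ satisfies (5) for at most ten values of $y$. The transcript therefore determines at least $4q\cdot n/800=qn/200$ bits.

**Conclusion.** Record the rewards of the first pulls of the active arms and the times of the illegal pulls. Together with the actions, these determine all rewards, and $Z\le(L+1)^{13q}(W+1)^q=2^{O(q\log n)}$. For $C_0$ large, Lemma 1 gives
$$\mathbb P(E)\le2^{S-qn/200+O(q\log n)}\le1/2.$$
By (1), some instance has $R_T\ge\frac q8\lfloor T/W\rfloor-26q$. Since $q=\Theta(K)$ and $W=\Theta((S/K)^2)$, the claim follows. ∎

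### A.2 Proof of the Lower Bound in Proposition 1

Here satiation replaces one of the arms. Let $n$ be a large constant multiple of $S$, and put $N=4n$, $H=10N$, $L=3H$ and $\kappa=1/(100H^2)$. For uniform $b\in\{0,1\}^n$, let $\theta_k=4k+b_k$, $0\le k<n$. Start from the hard instance with
$$
\begin{gathered}
D_1=\{1,2H+1\},\qquad D_3=\{1\}\cup\{2H+1+2\theta_k:0\le k<n\},\\
D_2=\{1\}\cup\{2H+1+s,\ 2H+1+s-N:s=3,4,5\}.
\end{gathered}
$$
Also declare illegal every pull beyond the $(H+N)$th of a run. The accounting leading to (1) is unchanged.

Now add bonuses to legal pulls. Let $\psi(0)=0$ and $\psi(\ell)=-2\kappa(\ell-H)^2$ for $\ell\ge1$.

- The $\ell$th pull of a run of arm 1 or 2 receives $\psi(\ell)-\psi(\ell-1)$.
- A pull of arm 3 with gap $\gamma>1$ receives $\kappa(\gamma-2H-1)^2$.

Each bonus has absolute value at most $1/50$, and $\psi$ is concave on $\ell\ge1$. This is therefore an LSD instance.

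A *frame* is an idle period between two pulls of arm 3 that consists of exactly two runs, and whose pulls, including the closing pull of arm 3, are legal. If the runs have lengths $H+x$ and $H+y$ in the order played, these pulls receive a total bonus of
$$-2\kappa x^2-2\kappa y^2+\kappa(x+y)^2=-\kappa(x-y)^2.$$
Cycling through the words $1^{H+\theta_k}2^{H+\theta_k}3^{H-\theta_k}$ gives a solution. All its frames have bonus zero, so its total bonus is at least $-1$.

Now take any sequence. Among legal pulls, runs have length at most $H+N$, and no arm can return after a single run of another arm. So a legal long gap of arm 3 either closes a frame or contains an illegal pull. A run of arm 1 or 2 has positive total bonus only if its first pull is illegal, and this total is at most $1/50$. The bonuses outside frames therefore sum to at most $1/25$ times the number of illegal pulls, which is at most $\frac12\sum_tz_t$. Consequently,
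$$R_T\ge\mathbb E\Big[\frac12\sum_tz_t+\kappa\sum_{\rm frames}(x-y)^2\Big]-7.\tag{6}$$

Consider a window of $Hn$ rounds. Let $E$ be the event that its rounds, and the frames lying in it with their two bounding pulls, contribute at most $\kappa n/100$ to the bracket in (6). On $E$ all its pulls are legal, so the three arms rotate in a fixed order. A rotation takes between $2H$ and $3.3H$ rounds. The window thus contains $J\in[n/4,n/2]$ consecutive frames $(x_j,y_j)$. Since these are integers, $\sum_j|x_j-y_j|\le n/100$.

Subtracting the gap constraints of arms 1 and 2 eliminates the length of the run of arm 3 between two frames. This gives
$$\pm(x_{j+1}-x_j)\equiv s_j\pm(y_j-x_j)\pmod N,\qquad s_j\in\{3,4,5\},$$
where the sign is fixed by the order of rotation. The partial sums of the right-hand side lie in an interval of length at most $5n/2+n/50<N$. By Lemma 2, the $x_j$ take at least $J-n/100$ values. At least $J-n/50\ge n/5$ of these values occur with $x_j=y_j$. They give distinct legal gaps $2H+1+2x_j$ of arm 3, and so determine $n/5$ coordinates of $b$.

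As all pulls are legal, the three states at the start of the window, truncated to $[-L,L]$, form a record. Lemma 1 gives $\mathbb P(E)\le2^{S-n/5}(2L+1)^3\le1/2$. Each window of $40n^2$ rounds therefore contributes at least $\kappa n/200=\Omega(1/n)$ to (6), and $R_T\ge cT/S^3-C$ for some $b$. The stationary lower bound absorbs the constant. ∎

### A.3 Proof of Proposition 4

Take $d=\lfloor(S/(C_0K))^2\rfloor\ge2$ as before. We use random rounding, as in Saks and Zhou (1999), to read the reward table consistently without storing it. Draw $\theta$ uniformly from $[0,1]$ using the seed, and consider the integer table $\lfloor d\mu_a(\tau)+\theta\rfloor$ for $1\le|\tau|\le d$. With probability at least $1-1/d$, all $2Kd$ numbers $d\mu_a(\tau)+\theta$ are at distance at least $1/(4Kd^2)$ from the integers.

One sample of $\mu_a(\tau)$ takes at most $d+2$ rounds. On the event above, the learner can therefore read any entry of the integer table in $\mathrm{poly}(K,d)$ rounds with $O(\log(Kd))$ bits, with any prescribed inverse-polynomial error probability.

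Let $w$ be the lexicographically first nonconstant block of length $d$ maximizing $v$ for the integer table. Its true value is within $2$ of the maximum. Each symbol of $w$ is computable in $\mathsf P^{\mathsf{NP}}$, hence in logarithmic space if $\mathsf{LOGSPACE}=\mathsf{NP}$. The learner simulates these computations, estimating an entry afresh at every access. There are polynomially many accesses, so all are correct with probability at least $1-1/d$.

By scanning $w$, the learner accumulates its profile in $O(K\sqrt d)$ bits. It then repeats the block of $\mathcal W$ with that profile. By Proposition 2, its regret is at most $CKT/d+\mathrm{poly}(K,d)\le CK^3T/S^2+\mathrm{poly}(S)$. ∎
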